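\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title[Sharp laws for the transformation kernel estimator of copulas]{Sharp uniform in bandwidth laws of the iterated logarithm for the transformation kernel estimator of copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we find the exact constant in the uniform in bandwidth law of the iterated logarithm for the transformation kernel estimator of an arbitrary $d$-variate copula. Its largest possible value is $(d-1)/2$. We then prove that the maximal deviation of the estimator exceeds $(d-1)x/\sqrt n$ with probability $O(x^qe^{-2x^2})$, uniformly in the copula and the sample size. The critical power $q$ is $2$ for $d=2$ and $1/(d-1)$ for $d\ge3$. We obtain an exact integral test for the upper functions common to all bivariate copulas and, in every dimension, the best possible second-order term in the law of the iterated logarithm. The results cover the empirical copula and data-driven bandwidths.
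\end{abstract}

\maketitle

\section{Introduction}
Let $X_1,X_2,\dots$ be independent copies of a random vector of $\mathbb R^d$, $d\ge2$, having continuous marginal distribution functions $F_1,\dots,F_d$ and copula $C$. Denote by $\hat U_{ij}$ the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$, divided by $n+1$. The transformation kernel estimator of Omelka \textit{et al.} \cite{ogv} (2009), with bandwidth $h>0$, is
\begin{equation}\label{est}
\hat C_{n,h}(u)=\frac1n\sum_{i=1}^n\prod_{j=1}^dK\left(\frac{\phi^{-1}(u_j)-\phi^{-1}(\hat U_{ij})}{h}\right),\qquad u\in(0,1)^d.
\end{equation}
For $h=0$ we take the empirical copula $\hat C_n(u)=n^{-1}\sum_i\I\{\hat U_i\le u\}$. Put
$$D_{n,h}=\hat C_{n,h}-\E\hat C_{n,h},\qquad R_n=\left(\frac n{2\log\log n}\right)^{1/2},$$
and write $\|\cdot\|$ for the supremum norm. For $d=2$, the main theorem of Seck, Ba and Lo \cite{sbl} (2016) states that $R_n\|D_{n,h}\|$ is almost surely bounded, uniformly in $c\log n/n\le h\le b_n$, where $b_n\to0$. The bound given there for the upper limit is $3$; see also \cite{bsl1,bsl2}.

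For the empirical copula, the exact constant was given by Bouzebda and Zari \cite[Corollary 3.4]{bz} when $C$ has continuous second-order derivatives, following Deheuvels \cite{deh} (1979). The almost sure representations of Segers \cite{seg} (2012) and, for smooth estimators, of Kojadinovic \cite{koj} (2022) allow these derivatives to be unbounded near the boundary. B\"ucher \textit{et al.} \cite{bsv} (2014) obtained limits in distribution when the first-order derivatives are continuous almost everywhere. Much finer results are known for the ordinary empirical distribution function. There the worst-case limiting tail has order $x^{2(d-1)}e^{-2x^2}$, and upper and lower classes were described by Chung \cite{chung} (1949) for $d=1$ and by Adler and Brown \cite{ab} (1986) in general. Talagrand \cite{tal} (1994) proved finite-sample bounds of this kind for general classes of sets. We are not aware of results of this precision for rank-based copula estimators.

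We shall use the following conditions:
\begin{itemize}
\item[(K.1)] $K$ is a distribution function, and $\phi$ is a strictly increasing and absolutely continuous distribution function on $\mathbb R$;
\item[(K.2)] the law $K$ is carried by $[-1,1]$, and $\phi'$ is bounded.
\end{itemize}
Condition (K.1) is in force throughout, and (K.2) only where it is mentioned. Nothing is assumed about $C$. Our aim is to find the exact constant for every copula, and then to carry the analysis to the precision of \cite{ab,tal}. The answer differs from the classical one: for $d\ge3$, the power $2(d-1)$ is replaced by $1/(d-1)$.

Section 2 contains the theorems and their proofs. Section 3 treats data-driven bandwidths. In Section 4 we compute the constant in some examples and construct the extremal copula. The main tail estimate is proved in the Appendix.

\section{Main results}
Put $m=d-1$. Let $P$ be the law of $U_i=(F_j(X_{ij}))_{j\le d}$ and, for $v,a\in[0,1]^d$, set
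$$\xi_{v,a}(y)=\I\{y\le v\}-\sum_{j=1}^da_j\I\{y_j\le v_j\}.$$
A copula is Lipschitz, hence differentiable at Lebesgue almost every point, with gradient in $[0,1]^d$. We may therefore define
$$\sigma^2(C)=\esssup_{u\in(0,1)^d}\Var_P\big(\xi_{u,\nabla C(u)}\big),$$
the essential supremum being taken for Lebesgue measure.

\begin{theorem}\label{t1}
For every copula $C$ and all sequences $0\le a_n\le b_n$ with $a_n\to0$, we have almost surely
\begin{equation}\label{lil}
\limsup_{n\to\infty}R_n\sup_{a_n\le h\le b_n}\|D_{n,h}\|=\sigma(C).
\end{equation}
The maximum of $\sigma(C)$ over all $d$-variate copulas is $(d-1)/2$. Moreover, $\sigma(C)=0$ if and only if each bivariate margin of $C$ is one of the two Fr\'echet--Hoeffding bounds.
\end{theorem}

Let $\eta$ have $d$ independent coordinates with law $K$ and, applying $\phi$ coordinatewise, put $S_hf(u)=\E_\eta f(\phi(\phi^{-1}(u)-h\eta))$. Our upper bounds concern both natural centerings and all bandwidths at once, through
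$$T_n=\sqrt n\,\sup_{h\ge0}\max\big\{\|D_{n,h}\|,\ \|\hat C_{n,h}-S_hC\|\big\}.$$
The lower bounds concern one copula $C^*$ in each dimension, defined in Section 4. We distinguish two sets of hypotheses:
\begin{itemize}
\item[(U)] $C$ is arbitrary; $q=2$ if $d=2$, and $q>1/(d-1)$ if $d\ge3$.
\item[(L)] $C=C^*$, (K.2) holds, and $0\le h_n=O(n^{-\gamma})$ for some $\gamma>0$; $q=2$ if $d=2$, and $0\le q<1/(d-1)$ if $d\ge3$.
\end{itemize}
From now on, $L$ and $c$ denote positive constants which may change from line to line. Unless otherwise stated, they depend only on $d$ and $q$.

\begin{theorem}\label{t2}
Under {\rm(U)}, for all $n\ge1$ and $x\ge1$,
\begin{equation}\label{dkw}
\PP\Big(\max_{k\le n}\sqrt{k/n}\;T_k>(d-1)x\Big)\le Lx^qe^{-2x^2}.
\end{equation}
Under {\rm(L)}, for all large $x$,
\begin{equation}\label{dkwlow}
\liminf_{n\to\infty}\PP\big(\sqrt n\|D_{n,h_n}\|>(d-1)x\big)\ge cx^qe^{-2x^2}.
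\end{equation}
\end{theorem}

\begin{theorem}\label{t3}
For a positive nondecreasing sequence $\psi=(\psi_n)$, let
$$I_q(\psi)=\sum_n\frac{\psi_n^{q+2}}n\,e^{-2\psi_n^2}.$$
Under {\rm(U)}, if $I_q(\psi)<\infty$, then almost surely $T_n\le(d-1)\psi_n$ for all large $n$. Under {\rm(L)}, if $I_q(\psi)=\infty$, then almost surely $\sqrt n\|D_{n,h_n}\|>(d-1)\psi_n$ infinitely often.
\end{theorem}

In particular, for $d=2$, the sequence $\psi$ is an upper function of $T_n$ for every copula if and only if $\sum n^{-1}\psi_n^4e^{-2\psi_n^2}<\infty$. When $2\psi_n^2=\log\log n+\kappa\log\log\log n$, the series $I_q(\psi)$ converges exactly for $\kappa>2+q/2$. This gives the following corollary.

\begin{corollary}\label{cor}
For every copula, almost surely,
$$\limsup_{n\to\infty}\frac{2T_n^2/(d-1)^2-\log\log n}{\log\log\log n}\le
\begin{cases}3,&d=2,\\[1mm] 2+\dfrac1{2(d-1)},&d\ge3.\end{cases}$$
Under {\rm(L)} equality holds, even with $\sqrt n\|D_{n,h_n}\|$ in place of $T_n$.
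\end{corollary}

\begin{remark}
The choices $h_n=0$ and $h_n=c\log n/n$ are allowed in (L). So the bounds are sharp both for the empirical copula and over the bandwidth interval of \cite{sbl}, where the constant $3$ becomes $1/2$. For $d\ge3$ we do not decide the borderline case $q=1/(d-1)$.
\end{remark}

\begin{proof}(\textbf{Theorem \ref{t1}})
We first record two identities. By \eqref{est},
\begin{equation}\label{contr}
\hat C_{n,h}=S_h\hat C_n,\qquad\text{and}\qquad\|S_hf\|\le\|f\|.
\end{equation}
Thus upper bounds need only be proved for $h=0$. Let $P_n$ be the empirical measure of $U_1,\dots,U_n$, and put $\alpha_n=\sqrt n(P_n-P)$ and $\alpha_{nj}(t)=\alpha_n\{y_j\le t\}$. Given $u\in(0,1)^d$, let $k_j=\lfloor(n+1)u_j\rfloor$ and $u^n_j=k_j/n$, so that $|u_j^n-u_j|\le1/n$. Let $v_j$ be the $k_j$th order statistic of $U_{1j},\dots,U_{nj}$, with $v_j=0$ if $k_j=0$. Almost surely there are no ties, so $\hat C_n(u)=P_n[0,v]$ and $u_j^n=P_n\{y_j\le v_j\}$. Hence
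\begin{equation}\label{id}
\sqrt n\{\hat C_n(u)-C(u^n)\}=\alpha_n(\xi_{v,a})\quad\text{if}\quad C(u^n)-C(v)=a\cdot(u^n-v).
\end{equation}
Changing one coordinate at a time shows that such an $a\in[0,1]^d$ always exists. Since $\E\sup_v|\alpha_n[0,v]|\le L$ by \cite[Theorem 2.14.1]{vw}, we get
\begin{equation}\label{mean}
\sup_{h\ge0}\|\E\hat C_{n,h}-S_hC\|\le\E\|\hat C_n-C\|\le L/\sqrt n .
\end{equation}
Put $Z_n=R_n(\hat C_n-C)$. By \eqref{contr} and \eqref{mean}, to obtain \eqref{lil} it suffices to show that, on an event of probability one,
\begin{equation}\label{path}
\limsup_{n\to\infty}\|S_{h_n}Z_n\|=\sigma(C)\quad\text{for every sequence }0\le h_n\to0.
\end{equation}

Let $\mathcal B=\{g\in L^2(P):Pg=0,\ Pg^2\le1\}$. By the compact law of the iterated logarithm \cite{kd}, almost surely the functions $w\mapsto R_n(P_n-P)[0,w]$ form a relatively compact sequence for the supremum norm, and its limit points are exactly the functions $w\mapsto P(g\I_{[0,w]})$, $g\in\mathcal B$. These are continuous, because $P$ has uniform margins. Fix such an outcome, and a subsequence converging to the function associated with $g$. Set $\Lambda_g(u)=P(g\xi_{u,\nabla C(u)})$. Let $\mathcal D$ be the set, of full measure, where $C$ is differentiable and $\Var_P(\xi_{u,\nabla C(u)})\le\sigma^2(C)$. On $\mathcal D$ we have $|\Lambda_g|\le\sigma(C)$.

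In \eqref{id}, $v-u=O(1/R_n)$ uniformly in $u$. For large $n$ we may take $a$ in the closed convex hull of
$$\{\nabla C(w):w\in\mathcal D,\ |w-u|\le R_n^{-1/2}\}.$$
This is the mean value theorem for Lipschitz functions (see \cite{clarke}). Indeed, by Fubini's theorem, the segment from $v$ to $u^n$ is a limit of segments almost all of whose points are in $\mathcal D$, and we integrate $\nabla C$ along these. Along the subsequence, uniformly in $u$ and in the above points $w$,
$$Z_n(u)=P(g\xi_{u,a})+o(1),\qquad P(g\xi_{u,\nabla C(w)})=\Lambda_g(w)+o(1).$$
As $\xi_{u,a}$ is affine in $a$, it follows that $\|Z_n\|\le\sigma(C)+o(1)$. By relative compactness, this proves the upper bound in \eqref{path}.

If $u\in\mathcal D$, then $C(u^n)-C(v)=\nabla C(u)\cdot(u^n-v)+o(1/R_n)$. So $Z_n\to\Lambda_g$ boundedly and almost everywhere along the subsequence. Take $\omega$ with $\int_{(0,1)^d}|\omega|=1$, and put $\tilde\omega(y)=\omega(\phi(y))\prod_j\phi'(y_j)$. By continuity of translations in $L^1(\mathbb R^d)$,
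$$\int\omega\,S_{h_n}Z_n=\int\E_\eta\tilde\omega(y+h_n\eta)\,Z_n(\phi(y))\,dy=\int\omega Z_n+o(1)\longrightarrow\int\omega\Lambda_g .$$
Hence the upper limit in \eqref{path} is at least $\esssup|\Lambda_g|$, for every $g\in\mathcal B$. The supremum of $|\Lambda_g(u)|$ over a countable dense subset of $\mathcal B$ is the standard deviation of $\xi_{u,\nabla C(u)}$. This proves \eqref{path}.

For $a\in\{0,1\}^d$, the function $\xi_{u,a}$ takes its values in $[0,1]$ if $a=0$, and in $[-m,0]$ otherwise. By convexity, $\sigma(C)\le m/2$. Equality for $C^*$ follows from Corollary \ref{cor}, whose proof does not use it.

Finally, if all bivariate margins are Fr\'echet--Hoeffding bounds, then $\hat C_n$ is not random, and $\sigma(C)=0$ by \eqref{lil}. Conversely, by \eqref{lil}, the property $\sigma(C)=0$ passes to the bivariate margins, so let $d=2$. Where $C(u)$ lies strictly between the two bounds, the four quadrants at $u$ have positive mass. On them $\xi_{u,a}$ takes the values $1-a_1-a_2$, $-a_1$, $-a_2$ and $0$, which cannot all be equal. So this open set of points $u$ is null, hence empty. The two bounds differ everywhere on the connected set $(0,1)^2$, and thus $C$ is one of them.
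\end{proof}

\begin{proof}(\textbf{Theorem \ref{t2}})
We dominate both deviations by a convex functional of $\alpha_n$. Let $\mathbf 1=(1,\dots,1)$ and
$$\Psi_n=\sup_{v\in[0,1]^d}\Big\{|\alpha_n(\xi_{v,\mathbf 1/2})|+\frac12\sum_{j=1}^d\sqrt{\alpha_{nj}^2(v_j)+v_j(1-v_j)}\Big\}.$$
By \eqref{id}, $\sqrt n\|\hat C_n-C\|\le\Psi_n+d/\sqrt n$. Next, mark with a prime the objects built on an independent copy of the sample, and keep the point $v$ of \eqref{id}, which depends on the first sample only. Raising one rank threshold by one unit adds zero or one observation to an orthant. Therefore, for some random $a\in[0,1]^d$,
$$\hat C_n'(u)-P_n'[0,v]=\sum_ja_j\big(u_j^n-P_n'\{y_j\le v_j\}\big),$$
that is,
$$\sqrt n\{\hat C_n(u)-\hat C_n'(u)\}=(\alpha_n-\alpha_n')(\xi_{v,\mathbf 1/2})+\sum_j(\tfrac12-a_j)(\alpha_{nj}-\alpha_{nj}')(v_j).$$
We integrate over the copy and apply the Cauchy--Schwarz inequality to each term of the sum. This gives $\sqrt n\|D_{n,0}\|\le\Psi_n$, and so, by \eqref{contr},
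\begin{equation}\label{dom}
T_n\le\Psi_n+d/\sqrt n .
\end{equation}
The next proposition is proved in the Appendix.

\begin{proposition}\label{p1}
Under {\rm(U)}, $\PP(\Psi_n>mx)\le Lx^qe^{-2x^2}$ for all $n\ge1$ and $x\ge1$.
\end{proposition}

The variable $\sqrt k\Psi_k$ is a supremum, which may be restricted to rational $v$, of convex functions of the martingale $\sqrt k\alpha_k$. These functions are nondecreasing in $k$. Hence $(\sqrt k\Psi_k)$ is a submartingale. In \eqref{dkw} we may suppose that $x$ is large and, since $T_k\le\sqrt k$, that $x\le\sqrt n$. By \eqref{dom}, the event in \eqref{dkw} then implies $\max_{k\le n}\sqrt{k/n}\,\Psi_k>m(x-d/x)$. With $x'=x-(d+1)/x$, Doob's inequality bounds its probability by
$$x\,\E(\Psi_n/m-x')_+=x\int_{x'}^\infty\PP(\Psi_n>my)\,dy\le Lx^qe^{-2x^2}.$$

The lower bound rests on a second proposition, proved in Section 4.

\begin{proposition}\label{p2}
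Assume {\rm(L)}. The sample can be realized together with independent uniform variables $V_1,V_2,\dots$, with empirical process $\mathbb U_n$, in such a way that, for some $\varepsilon>0$,
\begin{equation}\label{minor}
\sqrt n\|D_{n,h_n}\|\ge m\Phi(\mathbb U_n)-O(n^{-\varepsilon})\quad\text{almost surely}.
\end{equation}
Here $\Phi$ is a functional with $\Phi(0)=0$ and $|\Phi(b)-\Phi(b')|\le2\|b-b'\|$. For a Brownian bridge $\mathbb B$ and all large $x$, it satisfies
\begin{equation}\label{gauss}
\PP(\Phi(\mathbb B)>x)\ge cx^qe^{-2x^2}.
\end{equation}
\end{proposition}

Together with Donsker's theorem, this gives \eqref{dkwlow}.
\end{proof}

\begin{proof}(\textbf{Theorem \ref{t3}})
We use the classical truncation and blocking. Put $\ell_n=\sqrt{\log\log n}$ and $\tilde\psi_n=\min\{\max(\psi_n,\ell_n/2),\ell_n\}$. If $\psi_n<\ell_n/2$ infinitely often, then $I_q(\psi)$ and $I_q(\tilde\psi)$ both diverge, since their partial sums up to such an $n$ are at least of order $\sqrt{\log n}$. Otherwise $\tilde\psi_n=\min(\psi_n,\ell_n)$ eventually, and the two series converge together because $I_q(\ell)<\infty$. So the first assertion for $\tilde\psi$ implies it for $\psi$. The same holds for the second assertion, since the first gives $T_n\le m\ell_n$ eventually. We thus suppose that $\ell_n/2\le\psi_n\le\ell_n$.

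For large $k$, let $n_k=\lfloor e^{k/\log k}\rfloor$ and $x_k=\psi_{n_k}$. Then $n_{k+1}/n_k-1\asymp1/\log k\asymp x_k^{-2}$. By monotonicity, $I_q(\psi)$ converges if and only if $\sum_kx_k^qe^{-2x_k^2}$ does.

Apply \eqref{dkw} with $n=n_{k+1}$ and $x=x_k\sqrt{n_k/n_{k+1}}$, so that $x^2=x_k^2-O(1)$. The probability that $T_n>m\psi_n$ for some $n\in[n_k,n_{k+1}]$ is then at most $Lx_k^qe^{-2x_k^2}$. The first assertion follows from the Borel--Cantelli lemma.

Now assume (L) and $I_q(\psi)=\infty$. By Koml\'os \textit{et al.} \cite{kmt}, we may suppose that $\|\mathbb U_n-\mathbb B_n\|=O(n^{-1/2}\log^2n)$ almost surely, where $\sqrt n\,\mathbb B_n$ is the $n$th partial sum of a sequence of independent Brownian bridges. By \eqref{minor}, it is enough to show that infinitely many of the events
$$A_k=\{\Phi(\mathbb B_{n_k})>x_k+1/x_k\}$$
occur. Their probabilities satisfy $\sum p_k=\infty$ by \eqref{gauss}, and $p_k\le k^{-c}$ for large $k$ because $\Phi(b)\le2\|b\|$. For $k<l$ we have $\mathbb B_{n_l}=\rho\mathbb B_{n_k}+\sqrt{1-\rho^2}\,\mathbb B'$, with an independent bridge $\mathbb B'$ and $\rho=\sqrt{n_k/n_l}\le e^{-c(l-k)/\log l}$. For such a Gaussian pair, Gebelein's inequality \cite{geb} and Nelson's hypercontractive inequality \cite{nel} give respectively
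$$\PP(A_k\cap A_l)\le p_kp_l+\rho\sqrt{p_kp_l},\qquad\PP(A_k\cap A_l)\le(p_kp_l)^{1/(1+\rho)}.$$
We use the first bound when $l-k>\log^3l$; the sum of $\rho$ over these pairs is finite. For the other pairs, the second bound is at most
$$(p_k+p_l)\,p_l^{(1-\rho)/4}\le(p_k+p_l)e^{-c\min(l-k,\log l)}\le(p_k+p_l)e^{-c(l-k)^{1/3}}.$$
Thus $\Var\sum_{k\le N}\I_{A_k}=O(1+\sum_{k\le N}p_k)$. By Chebyshev's inequality, $\sum_k\I_{A_k}=\infty$ almost surely.
\end{proof}

\section{Bandwidth choice}
By \eqref{mean}, the maximal bias of $\hat C_{n,h}$ differs by at most $L/\sqrt n$ from $B(h)=\|S_hC-C\|$. Since $C$ is Lipschitz and $\phi$ is uniformly continuous, $B(h)\to0$ as $h\to0$. Under (K.2) we have $B(h)\le d\|\phi'\|h$. If, in addition, $K$ has mean zero and $\phi'$ and $\nabla C$ are Lipschitz, Taylor's formula gives $B(h)=O(h^2)$.

\begin{proposition}
Let $C$ be any copula and let $\hat h_n\ge0$ be random bandwidths tending to zero almost surely. Then $\|\hat C_{n,\hat h_n}-C\|\to0$ almost surely. If moreover $R_nB(\hat h_n)\to0$ almost surely, then
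$$\limsup_{n\to\infty}R_n\|\hat C_{n,\hat h_n}-C\|=\sigma(C)\quad\text{almost surely}.$$
\end{proposition}

\begin{proof}
Write $\hat C_{n,h}-C=R_n^{-1}S_hZ_n+(S_hC-C)$ and use \eqref{path}, whose exceptional event does not depend on the sequence of bandwidths.
\end{proof}

This applies, for instance, to the cross-validation bandwidth of \cite{sbl}. Under (K.2), Theorem \ref{t2} also yields a band that is valid after any selection of $h$. With probability at least $1-Lx^qe^{-2x^2}$,
$$|\hat C_{n,h}(u)-C(u)|\le\frac{(d-1)x}{\sqrt n}+d\|\phi'\|h\qquad\text{for all $u$ and $h$}.$$
We have not computed a numerical value of $L$.

\section{Examples}
Let first $d=2$. For the independence copula, the variance in the definition of $\sigma(C)$ is $u_1(1-u_1)u_2(1-u_2)$, so $\sigma(C)=1/4$. Consider next the mixture of the two Fr\'echet--Hoeffding bounds with weights $p$ and $1-p$, $0<p<1$, which is not differentiable on the diagonals. The variance is $p(1-p)\min(u_1,u_2,1-u_1,1-u_2)$, so $\sigma^2(C)=p(1-p)/2$.

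We now construct $C^*$. Let $\chi$ be the quantile function of the Cantor distribution. It is strictly increasing, with values in the Cantor set. Let $\theta(s)=\frac18e^{1-1/s}$, $\theta(0)=0$, which is a Lipschitz increasing bijection from $[0,1]$ onto $[0,1/8]$. Below, each symbol $\oplus$ (resp.\ $\ominus$) stands for a new independent variable, uniform on $(2,3)$ (resp.\ $(-3,-2)$). Given $V$ uniform on $(0,1)$, set, for $d\ge3$,
$$X=\begin{cases}
(\oplus,\dots,\oplus),&V\le\frac12,\\
(-\chi(\tau),\dots,-\chi(\tau),\oplus),&V=\frac12+\theta(\tau)\in(\frac12,\frac58],\\
(-\chi(\tau),\ominus,\dots,\ominus,\chi(\tau)),&V=\frac{5+\tau}8\in(\frac58,\frac34].
\end{cases}$$
For $d=2$, set $X=(-\chi(\tau),\chi(\tau))$ when $V=3\tau/4\le3/4$. In both cases, when $V>3/4$, one coordinate chosen uniformly at random is uniform on $(-1,1)$, and the others are $\ominus$. The margins of $X$ are continuous, and $C^*$ is its copula.

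\begin{proof}(\textbf{Proposition \ref{p2}})
Define $\Phi(b)=\sup_{0\le t\le s\le1}\Phi_{s,t}(b)$, where
$$\Phi_{s,t}(b)=\begin{cases}b(\frac{3s}4)-b(\frac{3t}4),&d=2,\\[1mm]
b(\frac12+\theta(s))+\frac1m\big\{b(\frac{5+s}8)-b(\frac{5+t}8)\big\},&d\ge3.\end{cases}$$

\noindent\textbf{Proof of \eqref{minor}.} Let $t\le s$ be multiples of $2^{-r}$ in $(0,1)$. The Cantor function equals $s$ and $t$ on gaps of length at least $3^{-r}$, with midpoints $\bar s$ and $\bar t$. Let $u$ be the image of $(-\bar s,\dots,-\bar s,\bar t)$ under the marginal distribution functions. If exactly $N$ coordinates of $y$ exceed those of $u$, then
\begin{equation}\label{count}
\xi_{u,\mathbf 1}(y)=(N-1)_+-m .
\end{equation}
Inspecting each case in the definition of $X$, we get $\alpha_n(\xi_{u,\mathbf 1})=m\Phi_{s,t}(\mathbb U_n)$. A coordinate of $X$ can fall inside the gap around its threshold only if $V>3/4$, and all the other coordinates are then $\ominus$. The marginal density on this gap is $1/(8d)$. Consequently $C^*$ is affine, with gradient $\mathbf 1$, on the cube with centre $u$ and half-side $3^{-r}/(16d)$.

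Suppose, as we may, that $\gamma<1/2$, and choose $r$ with $3^r\asymp n^{\gamma/2}$. Fix $0<a<1/2$ and $M>0$. Bernstein's inequality on the grid of mesh $1/n$, together with monotonicity, shows that outside an event of probability $O(n^{-2})$ we have $\max_j\|\alpha_{nj}\|\le n^{1/2-\gamma}$ and
\begin{equation}\label{osc}
|\alpha_n[0,w]-\alpha_n[0,w']|\le n^{-a/3}\quad\text{whenever }|w-w'|\le Mn^{-a}.
\end{equation}
The same oscillation bound holds for $\mathbb U_n$.

By (K.2), $S_{h_n}$ averages over points within $O(n^{-\gamma})$ of $u$. Off the exceptional event, the two points associated with each of them in \eqref{id} are also within $O(n^{-\gamma})$ of $u$. For large $n$ they lie in the above cube, so \eqref{id} holds with the vector $\mathbf 1$. By \eqref{osc}, uniformly in $(s,t)$,
$$\sqrt n(\hat C_{n,h_n}-S_{h_n}C^*)(u)=\alpha_n(\xi_{u,\mathbf 1})+O(n^{-\gamma/3}).$$
On the exceptional event the error is $O(\sqrt n)$. Taking expectations shows that $S_{h_n}C^*$ may be replaced by $\E\hat C_{n,h_n}$. Finally, the oscillation bound for $\mathbb U_n$ lets us pass from the grid of mesh $2^{-r}$ to all $(s,t)$ at a cost $O(n^{-\varepsilon})$. The Borel--Cantelli lemma gives \eqref{minor}.

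\smallskip
\noindent\textbf{Proof of \eqref{gauss} for $d=2$.} By Kuiper \cite{kui}, $\PP(\max\mathbb B-\min\mathbb B>x)\sim8x^2e^{-2x^2}$. The increments of $\mathbb B$ are stationary on the circle $\mathbb R/\mathbb Z$, and any two points lie in one of the four arcs $[i/4,(i+3)/4]$. By symmetry, $\PP(\Phi(\mathbb B)>x)$ is at least one eighth of Kuiper's probability.

\smallskip
\noindent\textbf{Proof of \eqref{gauss} for $d\ge3$.} Let $y=x-q\log x/(4x)$. The first time $t_0$ at which $\mathbb B$ reaches $y$ has the defective density
$$y\{2\pi t^3(1-t)\}^{-1/2}\exp\{-y^2/(2t(1-t))\}.$$
So $t_0\in[\frac12+\frac1x,\frac12+\frac2x]$ with probability at least $ce^{-2y^2}\ge cx^qe^{-2x^2}$. Given such a $t_0$, we have for $t\ge t_0$
$$\mathbb B(t)=y+\mathbb W(t-t_0)-(t-t_0)\frac{y+\mathbb W(1-t_0)}{1-t_0},$$
where $\mathbb W$ is a Wiener process. The following estimates hold with conditional probability tending to one as $x\to\infty$, uniformly in $t_0$.

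The last fraction is $(2+o(1))x$, and $\mathbb B\ge y-o(\log x/x)$ on $[t_0,t_0+x^{-2}]$. Let $J$ be the interval of those $s$ with $\frac12+\theta(s)\in[t_0,t_0+x^{-2}]$. On $J$ we have $\theta'(s)=\theta(s)/s^2\le L\log^2x/x$. So $J$ contains at least $cx/\log^3x$ disjoint intervals $(t,s]$ of length $\log x/x^2$. The increments of $\mathbb W(\cdot-t_0)$ over the corresponding intervals $(\frac{5+t}8,\frac{5+s}8]$ are independent, with variance $\log x/(8x^2)$. The largest is thus at least $(1-o(1))\log x/(2x)$, and the drift removes $(1+o(1))\log x/(4x)$. Since $q<1/m$,
$$\Phi(\mathbb B)\ge y+\Big(\frac1m-o(1)\Big)\frac{\log x}{4x}>x.\qedhere$$
\end{proof}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
We prove Proposition \ref{p1}. As in \cite{ab,tal}, we cut the index set into cells of size $x^{-2}$ and weigh each cell by its variance. For $d=2$ this is enough, once the square roots in $\Psi_n$ are controlled. For $d\ge3$ a plain union bound over the cells is too large, and a further argument is needed.

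Put $s_j^2=v_j(1-v_j)$ and $r_n(v)=\frac12\sum_j\{(\alpha_{nj}^2(v_j)+s_j^2)^{1/2}-|\alpha_{nj}(v_j)|\}$. Then
\begin{gather}
\Psi_n=\max_{a\in\{0,1\}^d}\sup_v\{|\alpha_n(\xi_{v,a})|+r_n(v)\},\label{split}\\
0\le r_n(v)\le\sum_j\min\Big\{\frac{s_j}2,\frac{s_j^2}{4|\alpha_{nj}(v_j)|}\Big\}\le\frac d4.\label{rem}
\end{gather}
By a \emph{family} we mean functions $f_v(y)=F(\I\{y_1>v_1\},\dots,\I\{y_d>v_d\})$, where $F:\{0,1\}^d\to[0,1]$ is fixed. A set $W\subset[0,1]^d$ has \emph{width} at most $\varepsilon$ for this family if all $f_v$, $v\in W$, coincide outside one set of $P$-measure at most $\varepsilon$. Let $\beta(v)$ be the least of the numbers $P(f_v\ne\I_O)$ and $P(f_v\ne1-\I_O)$, where $O$ runs over the $2^d$ orthants with vertex $v$. Finally, put
\begin{gather*}
\Delta(f)=\tfrac14-\Var_Pf=(Pf-\tfrac12)^2+P(f(1-f)),\\
\Pi(W,x)=\PP\Big(\sup_{v\in W}\{\alpha_n(f_v)+r_n(v)\}>x\Big).
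\end{gather*}

\begin{lemma}\label{l1}
Let $x\ge1$, let $W$ have width at most $4d/x^2$, let $w\in W$, and put $\beta=\sup_W\beta(v)$. Then
$$\Pi(W,x)\le Lx^{-1}\exp\{-2x^2-cx^2\Delta(f_w)+Lx\sqrt\beta\}.$$
\end{lemma}

\begin{proof}
The event is empty if $x>d\sqrt n$, and the bound is trivial for bounded $x$. So let $x\le d\sqrt n$ and $n\ge2$. Write $f=f_w$, $\Delta=\Delta(f)$ and $\lambda=4x/\sqrt n\le4d$.

\smallskip
\noindent\textbf{Change of measure.} Let $Q_t$ be the probability proportional to $e^{tf}P$, and put $Q=Q_\lambda$ and $g(t)=Q_tf-\frac12$. For $t\in[0,\lambda]$, these measures have densities at most $e^{4d}$ with respect to one another. By Taylor's formula,
$$\log Pe^{\lambda(f-Pf)}=\frac{\lambda^2}8-\int_0^\lambda(\lambda-t)\{g^2(t)+Q_t(f(1-f))\}\,dt .$$
The derivative $g'(t)=\Var_{Q_t}f$ varies by a bounded factor on $[0,\lambda]$. If $\lambda\max g'\le|g(0)|/2$, then $|g|\ge|g(0)|/2$ throughout. Otherwise $g'\ge c|g(0)|/\lambda$, and so $|g|\ge c|g(0)|$ outside an interval of length $\lambda/4$. In both cases the integral is at least $c\lambda^2\Delta$. Let $\mathcal E$ be the event defining $\Pi(W,x)$, and let $\zeta=x(x-\alpha_n(f))$. We obtain
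\begin{equation}\label{tilt}
\Pi(W,x)\le e^{-2x^2-cx^2\Delta}\,\E_Q\big[e^{4\zeta}\I_{\mathcal E}\big],
\end{equation}
where the $U_i$ now have law $Q$, while $\alpha_n$ is still centred at $P$.

\smallskip
\noindent\textbf{Local fluctuations.} Split $\{1,\dots,n\}$ into two blocks $I_1,I_2$, each of size at least $n/3$, and put $\gamma_l(\varphi)=n^{-1/2}\sum_{i\in I_l}(\varphi(U_i)-Q\varphi)$. Let $\mathcal G$ be a VC-subgraph class with index at most $L$ and envelope $\I_B$. For $0<t\le t_0x$,
\begin{equation}\label{mgf}
\E_Q\exp\Big(t\sup_{\mathcal G}|\gamma_l|\Big)\le2\E_Q\exp(Lt^2P_n(B))\le2\exp(L't^2Q(B)),
\end{equation}
where $L'$ depends on $d$ and $t_0$. The first inequality follows from symmetrization and chaining: given the sample, the Rademacher supremum has sub-Gaussian norm at most $L\sqrt{P_n(B)}$ (\cite{vw}, Lemma 2.3.1, Corollary 2.2.5 and Theorem 2.6.7). The second uses the binomial generating function and $t^2/n\le t_0^2d^2$.

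The class $\{f_v-f:v\in W\}$ has at most $(N+1)^d$ restrictions to any $N$ points. So \eqref{mgf} applies to it, with $Q(B)\le L/x^2$. Hence $\Xi_l=x\sup_W|\gamma_l(f_v-f)|$ has exponential moments of every order, bounded in terms of $d$ and the order. Since $|dQ/dP-1|\le L\lambda$,
\begin{equation}\label{loc}
x\sup_W\alpha_n(f_v-f)\le L+\Xi_1+\Xi_2 .
\end{equation}
By \eqref{rem}, the expectation in \eqref{tilt} is then at most $Le^{dx}$. This proves the lemma when $\Delta>1/16$, after decreasing $c$. From now on $\Delta\le1/16$.

\smallskip
\noindent\textbf{The term $r_n$.} We show that the change of measure moves each $\alpha_{nj}(v_j)$ away from zero. Fix $v\in W$, and put $e_j=\I\{y_j\le v_j\}$ and $\beta'=\beta+4d/x^2$. There is an orthant $O$ with vertex $v$ such that $f$ equals $\I_O$, or $1-\I_O$, outside a set of measure at most $\beta'$. The same is then true of $\tilde f=(e^{\lambda f}-1)/(e^\lambda-1)$, and $P(O)\ge\frac14-\beta'$. As $e_j$ is constant on $O$, we have $|\Cov_P(\I_O,e_j)|\ge P(O)s_j^2$. Thus $|\Cov_P(\tilde f,e_j)|\ge s_j^2/4-2\beta'$. For some $c_1>0$ depending only on $d$, it follows that
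$$x\sqrt n\,|(Q-P)e_j|=x\sqrt n\,\frac{e^\lambda-1}{Pe^{\lambda f}}\,|\Cov_P(\tilde f,e_j)|\ge3c_1x^2s_j^2-Lx^2\beta'.$$
Let $Y_{lj}=\sup_{0\le t\le1}\{x|\gamma_l\{y_j\le t\}|-c_1x^2t(1-t)\}\ge0$ and $M_j=Lx^2\beta'+Y_{1j}+Y_{2j}$. Then $x|\alpha_{nj}(v_j)|\ge c_1x^2s_j^2-M_j$. In \eqref{rem}, use the second term of the minimum if $c_1x^2s_j^2>2M_j$, and the first otherwise. This gives
\begin{equation}\label{rbound}
x\sup_Wr_n(v)\le L\Big(1+x\sqrt\beta+\sum_{l,j}\sqrt{Y_{lj}}\Big).
\end{equation}
When $k\le x^2t(1-t)<k+1$, we have $\min(t,1-t)\le2(k+1)/x^2$. Apply \eqref{mgf}, with multiplier $\varepsilon x$, to the corresponding sets $\{y_j\le t\}$, or to their complements if $t>1/2$. For small $\varepsilon=\varepsilon(d)$,
$$\PP_Q(Y_{lj}>z)\le\sum_{k\ge0}Le^{L\varepsilon^2(k+1)-\varepsilon(z+c_1k)}\le Le^{-\varepsilon z}.$$
So $\Xi_l'=\Xi_l+\sum_j\sqrt{Y_{lj}}$ also has bounded exponential moments of every order.

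\smallskip
\noindent\textbf{Conclusion.} By \eqref{loc} and \eqref{rbound}, on $\mathcal E$ we have $\zeta\le b_l:=L(1+x\sqrt\beta+\Xi_l')$ for $l=1$ or $l=2$. The variable $b_l$ depends on the block $I_l$ only. Since $\Var_Qf\ge c$, the Berry--Esseen theorem applies to the other block. It shows that, given the block $I_l$, the variable $\zeta$ falls in any interval of length one with probability at most $L/x+L/\sqrt n\le L/x$. Summing over such intervals,
$$\E_Q\big[e^{4\zeta}\I_{\mathcal E}\big]\le\frac Lx\sum_{l=1}^2\E_Qe^{4b_l}\le\frac Lx\,e^{Lx\sqrt\beta}.$$
With \eqref{tilt}, this proves the lemma.
\end{proof}

The second lemma counts extremal points through the constraints that define them, a device familiar from computational geometry \cite{cs}. Write $O_{ij}(w)=\{y:y_i>w_i,\ y_j>w_j\}$.

\begin{lemma}\label{l2}
Let $\mu$ be a finite measure and $b>0$. Let $\Gamma_1,\dots,\Gamma_d$ be nonempty finite subsets of $\mathbb R$, all but possibly one having at most $N$ elements. Consider a graph on $\{1,\dots,d\}$ with no more than $\nu$ pairwise disjoint edges. Then the set
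$$\Big\{w\in\prod_j\Gamma_j:\ \mu(O_{ij}(w))\le b\text{ for every edge }ij\Big\}$$
has at most $d^dN^\nu$ minimal elements for the coordinatewise order.
\end{lemma}

\begin{proof}
Let $w$ be minimal. If $w_j=\min\Gamma_j$, put $\pi(j)=j$. Otherwise, lowering $w_j$ by one step violates the constraint of some edge $ij$, and we put $\pi(j)=i$. In that case $w_j$ is determined by $w_i$, as the least element of $\Gamma_j$ satisfying this constraint. Given the map $\pi$, the point $w$ is therefore determined by one coordinate on each cycle of $\pi$ of length at least two. These cycles are disjoint and each contains an edge, so there are at most $\nu$ of them. On each we can select a coordinate with at most $N$ possible values. There are at most $d^d$ maps $\pi$.
\end{proof}

\begin{proof}(\textbf{Proposition \ref{p1}})
We may suppose that $x$ is large. Fix $a\in\{0,1\}^d$ and a sign. Adding a constant to $\pm\xi_{v,a}/m$ gives a family $(f_v)$. By \eqref{split}, it suffices to bound $\Pi([0,1]^d,x)$ for this family.

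\smallskip
\noindent\textbf{Case 1: $d=2$.} Here $f_v$ or $1-f_v$ is the indicator of a quadrant of fixed orientation, so $\beta=0$. To construct a cover we may reflect coordinates and suppose that the quadrant is $[0,v]$. With $N=\lceil x^2\rceil$, the sets
$$W_{ik}=\Big\{v:\frac{i-1}N\le v_1\le\frac iN,\ \ \frac{k-1}N\le C\Big(\frac iN,v_2\Big)\le\frac kN\Big\},\qquad1\le i,k\le N,$$
cover the square and have width at most $2/N$. On $W_{ik}$ we have $|C(v)-k/N|\le2/N$. By Lemma \ref{l1},
$$\Pi([0,1]^2,x)\le\frac{LN}x\,e^{-2x^2}\sum_{k=1}^Ne^{-cx^2(k/N-1/2)^2}\le Lx^2e^{-2x^2}.$$

\smallskip
\noindent\textbf{Reductions for $d\ge3$.} If $\sum a_j\le d-2$, the range of $\xi_{v,a}$ has length at most $m-1$, so $\Delta(f_v)\ge c$. If $\sum a_j\ge d-1$, then $f_v$ takes one of the values $0$, $1$ exactly on an orthant $O_v$, specified in Cases 2 and 3. Its values are multiples of $1/m$, so $\beta(v)\le P(0<f_v<1)\le2m\Delta(f_v)$. In all cases $\beta(v)\le L\Delta(f_v)$.

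Cover $[0,1]^d$ by $O(x^{2d})$ cubes of side at most $x^{-2}$. For a cube $W$ containing $w$, Lemma \ref{l1} gives $\Pi(W,x)\le L\exp\{-2x^2-cx^2\Delta(f_w)\}$. So, for a large $L_0$, the points with $\Delta(f_v)\ge L_0x^{-2}\log x$ contribute at most $Le^{-2x^2}$. There remain the case $\sum a_j\ge d-1$ and the compact set
$$\V=\{v:P(0<f_v<1)\le\delta,\ |P(O_v)-\tfrac12|\le\sqrt\delta\},\qquad\delta=L_1x^{-2}\log x,$$
for a suitable $L_1=L_1(d)$. We divide $\V$ into $O(\delta^{-1/2})$ layers
$$\V_k=\{v\in\V:k\delta\le P(O_v)<(k+1)\delta\},$$
and consider only the nonempty ones. Below, all $O$ and $o$ terms are uniform in $n$ and $C$.

For any family, and any set $W$ of width $O(\delta)$ on which $\beta(v)\le\delta$, we have
\begin{equation}\label{cell}
\Pi(W,x')\le x^{-1+o(1)}e^{-2x'^2},\qquad x/2\le x'\le2x.
\end{equation}
Indeed, let $B$ be the set outside which the functions coincide. Cut each axis into $O(\log x)$ intervals such that each corresponding slab meets $B$ in measure at most $x^{-2}$. This divides $W$ into $O(\log^dx)$ sets of width at most $d/x^2$. Lemma \ref{l1} applies to each of them, with $x\sqrt\beta=O(\sqrt{\log x})$.

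\smallskip
\noindent\textbf{Case 2: $d\ge3$ and $\sum a_j=d-1$.} Say $a_d=0$. Then $\xi_{v,a}=-m$ exactly on $O_v=\{y_j\le v_j\ (j<d),\ y_d>v_d\}$, and $\xi_{v,a}=0$ exactly when $y_j>v_j$ for all $j<d$. Hence, on $\V_k$, we have $k\delta\le v_j\le(k+2)\delta$ for $j<d$, and $P[0,v]\le\delta$. Outside the $m$ slabs $\{k\delta\le y_j\le(k+2)\delta\}$, the sets $[0,v]$, $v\in\V_k$, are nested, so their union has measure at most $\delta$ there. Outside the slabs and this union, the $f_v$ coincide. Thus $\V_k$ has width $O(\delta)$, and \eqref{cell} gives $\Pi(\V,x)\le x^{o(1)}e^{-2x^2}$.

\smallskip
\noindent\textbf{Case 3: $d\ge3$ and $a=\mathbf 1$.} Let $G_v^l$ be the set of points $y$ with $y_j>v_j$ for at least $l$ indices $j$. By \eqref{count},
\begin{equation}\label{avg}
\alpha_n(f_v)=\pm\frac1m\sum_{l=2}^d\alpha_n(G_v^l).
\end{equation}
Here $O_v=G_v^d$ and $\{0<f_v<1\}=G_v^2\setminus O_v$. We show that only the term $l=2$ has large entropy on a layer.

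\smallskip
\noindent\emph{Step 1: ordering the layers.} Let $u\in\V$ and $v\in[0,1]^d$. If $P(O_v\setminus O_u)>\delta$, there is a point in $O_v\setminus G_u^2$. Thus
\begin{equation}\label{order}
P(O_v\setminus O_u)>\delta\ \Longrightarrow\ v_j<u_j\text{ for at least $d-1$ indices }j.
\end{equation}
Since $2(d-1)>d$, this conclusion cannot hold for both $(u,v)$ and $(v,u)$. So, for $u,v\in\V$, the inequality $P(O_u)\le P(O_v)$ implies $P(O_u\setminus O_v)\le\delta$.

For every integer $k$ up to the index of the last layer, let $z^k$ be the coordinatewise maximum of the compact set $\{v\in\V:P(O_v)\ge k\delta\}$. It is nonincreasing in $k$. The set $O_{z^k}$ is the intersection of $d$ of these sets $O_v$. Comparing them with the one of least measure gives $P(O_{z^k})\ge(k-d+1)\delta$. With $\mu_k=P(\,\cdot\setminus O_{z^k})$, we deduce that
\begin{equation}\label{shallow}
O_{z^k}\subset O_v\quad\text{and}\quad\mu_k(G_v^2)\le(d+1)\delta,\qquad v\in\V_k.
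\end{equation}

Let $k^+$ be the least index $\ge k+d+1$ of a nonempty layer. It exists for all but at most $d+1$ layers. When it exists, $P(O_{z^{k^+}})\ge(k+2)\delta$. By \eqref{order}, each $v\in\V_k$ then has an index $j_0$ such that
\begin{equation}\label{box}
z_j^{k^+}\le v_j\le z_j^k\qquad\text{for all }j\ne j_0 .
\end{equation}
Put $t_k=k^+-k$ and $\lambda_k=\sum_j(z_j^k-z_j^{k^+})$. An integer $i$ lies in at most $d+1$ of the intervals $[k,k^+)$, because such a $k$ is within $d$ of the last index $\le i$ of a nonempty layer. Hence
\begin{equation}\label{sums}
\sum_kt_k\le L\delta^{-1/2},\qquad\sum_k\lambda_k\le L .
\end{equation}

\smallskip
\noindent\emph{Step 2: for $l\ge3$, the layer $\V_k$ has width $O(\delta)$ for the family $\I_{G_v^l}$.} For a set $J$ of three indices, let $B_J=\bigcup_{v\in\V_k}\{y_j>v_j\ (j\in J)\}$. Given $y\in B_J$, the points $y'$ with $y'_j\ge y_j$ for at least two $j\in J$ all lie in one set $G_v^2$, $v\in\V_k$. Of any two points, one dominates the other in at least two of three given coordinates. By Fubini's theorem and \eqref{shallow},
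$$\mu_k(B_J)^2\le2(d+1)\delta\,\mu_k(B_J).$$
So $\mu_k(B_J)=O(\delta)$. The claim follows from $O_{z^k}\subset G_v^l\subset\bigcup_JB_J$.

\smallskip
\noindent\emph{Step 3: covering for $l=2$.} Put $b=(d+3)\delta$. Let $N_k$ be the least number of sets of width at most $d^2b$, for the family $\I_{G_v^2}$, that cover $\V_k$. We claim that
\begin{equation}\label{entropy}
\sum_kN_k^{1/m}\le L\delta^{-d/(2m)} .
\end{equation}
Call $w$ admissible if $\mu_k(O_{ij}(w))\le b$ for all $i\ne j$. For such a $w$, the set $\{v\in\V_k:v\ge w\}$ has width at most $d^2b$, since $O_{z^k}\subset G_v^2\subset G_w^2$ on it. By \eqref{shallow}, rounding $v\in\V_k$ down to the grid of mesh $\delta$ gives an admissible point, and this point dominates a minimal one. Lemma \ref{l2}, for the complete graph, yields
\begin{equation}\label{top}
N_k\le L\delta^{-\lfloor d/2\rfloor}.
\end{equation}
This suffices for the layers, at most $d+1$ in number, that have no $k^+$.

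For the other layers, take $u\in\V_{k^+}$ and put $G^+=G^2_{z^{k^+}}$. Both $G^+$ and $O_{z^k}$ are contained in $G_u^2$, so
$$\mu_k(G^+)\le(k^++2)\delta-(k-d+1)\delta\le2t_k\delta .$$
Fix $j_0$. Cut each interval in \eqref{box} into at most $3t_k$ pieces of length at most $\lambda_k/t_k$, in such a way that each corresponding slab meets $G^+$ in $\mu_k$-measure at most $\delta$. This produces at most $(3t_k)^m$ boxes, the coordinate $j_0$ being unrestricted. Consider a box containing some $v\in\V_k$, with lower corner $w^0$. For distinct $i,j\ne j_0$ we have $O_{ij}(w^0)\subset G^+$, and hence
$$\mu_k(O_{ij}(w^0))\le\mu_k(O_{ij}(v))+2\delta\le b .$$
So a point of this box is admissible as soon as it satisfies the constraints involving $j_0$. These form a star, for which $\nu=1$. Apply Lemma \ref{l2} in each box, with grids of mesh $\delta$ starting from $w^0$. Except for $\Gamma_{j_0}$, they have at most $1+\lambda_k/(t_k\delta)$ elements. Summing over the boxes and over $j_0$, we get
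$$N_k\le Lt_k^{m-1}(t_k+\lambda_k/\delta).$$
By H\"older's inequality and \eqref{sums}, the sum of $N_k^{1/m}$ over these layers is at most
$$L\Big(\sum_kt_k\Big)^{1-1/m}\Big(\sum_k(t_k+\lambda_k/\delta)\Big)^{1/m}\le L\delta^{-(m+1)/(2m)}.$$
This proves \eqref{entropy}.

\smallskip
\noindent\emph{Step 4: splitting the level.} Let $\tau_k=\log N_k/(4mx)$, which is $O(\log x/x)$ by \eqref{top}. Suppose that $\alpha_n(f_v)+r_n(v)>x$ for some $v\in\V_k$. By \eqref{avg}, either
$$\pm\alpha_n(G_v^2)+r_n(v)>x+(m-1)\tau_k,$$
or $\pm\alpha_n(G_v^l)+r_n(v)>x-\tau_k$ for some $l\ge3$. The families $\I_{G_v^l}$ and $1-\I_{G_v^l}$ satisfy $\beta(v)\le\delta$ on $\V$. Thus \eqref{cell} and Steps 2 and 3 give
$$\Pi(\V_k,x)\le x^{-1+o(1)}e^{-2x^2}\big\{N_ke^{-4(m-1)x\tau_k}+e^{4x\tau_k}\big\}=x^{-1+o(1)}N_k^{1/m}e^{-2x^2}.$$
Summing over $k$ and using \eqref{entropy}, we obtain
$$\Pi(\V,x)\le x^{d/m-1+o(1)}e^{-2x^2}=x^{1/m+o(1)}e^{-2x^2}.$$
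Since $q>1/m$, the proposition is proved.
\end{proof}

\end{document}
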